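# FedSweep: The Price of Skipping Aggregation for Strongly Convex Clients with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical heterogeneity biases local training in federated learning. FedSkip responds by passing models between clients and averaging them only occasionally. We determine how much this idea can achieve for $N\ge2$ well-conditioned strongly convex clients with Lipschitz Hessians. A method may run $R$ rounds of $E\ge2$ exact gradient steps, with step sizes shared across clients. It may route models freely, but may form convex combinations of the current models on at most $A$ occasions. In unrestricted dimension, the optimal worst-case distance to the minimizer is of order
$$\min\Big\{\frac1R,\frac N{R^2}\Big\}+\frac1{RE}\Big(e^{-\Theta(A)}+\frac1{\sqrt{REA}}\Big).$$
The lower bound holds even if the server knows every loss. The upper bound is attained by a data-independent schedule, FedSweep. In the same setting, FedSkip with the best preset step sizes has error $\Theta(1/R)$ for every skip period.

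## I. Introduction

Federated learning saves communication by letting clients take several local steps per round [2]. When the clients hold different data, these steps bias the result. Fan et al. [1] proposed FedSkip, in which the server averages once every $\Delta$ rounds and otherwise shuffles the models among the clients. With exact gradients, their theorem states a distance of order $\sqrt{\Delta E/R}$ from the minimizer.

However, their experiments raise a question that this bound cannot answer. They count aggregations separately from communication rounds, and find that FedSkip needs very few. They also find that skipping too many harms accuracy. How many aggregations does a given accuracy require, if everything else is chosen as well as possible?

We answer this for well-conditioned strongly convex losses with Lipschitz Hessians, exact gradients, shared step sizes and convex aggregation (Definition 1). The optimal error is the expression in the abstract, and it has three consequences in this setting.

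- **Routing has a threshold.** No schedule beats the order $1/R$ while $R=O(N)$, and FedSkip attains this order. For larger $R$, the best order is $N/R^2$.
- **Logarithmically many aggregations are needed.** For fixed $N$ and $E$, a polynomial improvement over $1/R$ requires $\Omega(\log R)$ aggregations, and $O(\log R)$ suffice.
- **A square-root law follows.** For fixed $N$ and $E$ and $C\log R\le A\le R$, the optimal error is $\Theta(R^{-3/2}A^{-1/2})$. The best rate $R^{-2}$ therefore requires aggregation in a constant fraction of the rounds.

Section II discusses earlier work. Section III defines the schedules and constructs FedSweep. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. Related Work

### A. Federated Learning

Besides FedSkip, delayed aggregation [3] and daisy-chaining [4] also pass models between clients. The lower bound closest to ours is that of Karimireddy et al. [5, Theorem II]. It gives an objective gap $\Omega(1/R^2)$ for FedAvg with round-dependent step sizes and non-adaptive convex weights. Later bounds treat FedAvg [6], [7], fixed local update rules [8], sequential training [9], and a single model following arbitrary permutations [10]. Each fixes the pattern of aggregation in advance. Our bound ranges over all interleavings of routing and convex aggregation, and is tight in $N$, $E$, $R$ and $A$ up to absolute constants, including the one in the exponent.

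Sheng's order-two barrier for positive exponential splittings [11] is similar in spirit to the floor $R^{-2}$. It concerns a fixed formula approximating a flow, whereas our schedules vary with time and need only find a minimizer.

### B. Statistical Heterogeneity

Mangold et al. [12] identify the first-order bias of FedAvg and cancel it by extrapolation, which uses a negative weight. SCAFFOLD [5] uses control variates. Both lie outside our class.

Visiting clients in one order and then in reverse is Strang's symmetrization [13], studied for SGD in [14]–[16]. Shaw and Whalley [15] observe that with plain gradient steps it leaves a first-order error, which they remove by momentum. We cancel that error by occasional averaging and determine how much averaging is required.

The proofs borrow four known devices: sparse positive quadrature [17], the squared node polynomial of Gaussian quadrature, shifted reference points [18], and the conversion of spread into bias by a non-quadratic term, as in [6].

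## III. FedSweep

### A. Preliminary

The goal is to find the minimizer $w^\star$ of $F=\frac1N\sum_iF_i$, starting from $w^0$. Each $F_i$ is $L$-smooth. Throughout, $N,E\ge2$ and $1\le A\le R$.

**Definition 1.** An *$(R,A)$-schedule* runs at most $R$ rounds under the following rules.

1. In each round the server makes finitely many *calls*. A call sends a model to a client, which takes $E$ exact gradient steps on its loss and returns the result.
2. All calls of a round use the same $E$ step sizes. These lie in $(0,\frac1{4L}]$ and are within a factor two of each other. Their sum is the *length* of the round.
3. Calls in the first round receive $w^0$. Each later call receives its own convex combination of the models returned in the preceding round. The output $\hat w$ is a convex combination of the models returned in the last round.
4. A transition between rounds is a *skip* if every call receives a returned model unchanged, and an *aggregation* otherwise. Forming the output counts as one aggregation. There are at most $A$ aggregations.

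All choices may be random and may depend on the losses. The definition covers FedAvg, sequential training and FedSkip, with partial participation and any convex weights. Rule 2 includes the positive step sizes allowed in the analysis of [1].

### B. Motivation

Put
$$g_i=\nabla F_i(w^\star),\quad H_i=\nabla^2F_i(w^\star),\quad \xi=\frac1N\sum_iH_ig_i,\quad \theta=\frac{E-1}{2E}.$$
We keep $N$ models and use three operations. Within each round the step sizes are equal.

- A **shuffle round** assigns the models to the clients by a fresh uniform permutation, as in FedSkip.
- A **sweep** consists of $2N$ rounds of equal length. The server draws a fresh uniform permutation $\pi$. Model $l$ visits $\pi(l+1),\dots,\pi(l+N)$, with indices modulo $N$, and then visits the same clients in reverse.
- A **correction** averages the models, runs one round on all clients, and averages again.

To leading order (Lemma 7), a sweep with round length $h$ displaces the mean model by $-(Nh^2/E)\xi$. A correction of length $\gamma$ displaces it by $+\theta\gamma^2\xi$. One long correction can therefore offset many sweeps.

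Both displacements subsequently decay, at rates given by the unknown eigenvalues of $H=\frac1N\sum_iH_i$. They must cancel for all these rates simultaneously, so placing the corrections is a quadrature problem.

### C. The Proposed Approach

Algorithm 1 is stated for the normalization of Section IV-A. Its constants are not optimized.

**Algorithm 1 (FedSweep).** If $R<2\cdot10^5$, run one round and average. Otherwise:

1. *Stages.* Let $J$ be the integer with $R/16<N2^{J+1}\le R/8$. Put $R_k=\lceil N2^{J+1-k}\rceil$ and $h_k=10/R_k$. Let $K$ be the largest $k$ with $R_k\ge10^4$. Plan stages $k=K,\dots,0$ in this order, where stage $k$ has $R_k$ rounds of length $h_k$. These are shuffle rounds if $k>J$, and form $2^{J-k}$ sweeps if $k\le J$. For a sweep $\sigma$ in stage $k$, put $d_\sigma=Nh_k^2/E$, and let $t_\sigma$ be the total planned length after it.
2. *Cells.* If $J<0$ or $A<9$, go to step 5. Let $n$ be the largest power of two not exceeding $\min\{(A-1)/8,\,2^J\}$. Cut each sweep stage $k<n$ into $n_k=\max\{1,n2^{-k}\}$ *cells* of equally many consecutive sweeps.
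3. *Quadrature.* Consider weights $c_\sigma\ge0$ on the sweeps in cells that satisfy
$$\sum_{\sigma\in\text{cell}}(c_\sigma-d_\sigma)=0\ \text{ for every cell},\qquad \sum_\sigma(c_\sigma-d_\sigma)\,t_\sigma^je^{-5t_\sigma}=0\ \text{ for }0\le j<n.\tag{1}$$
Choose a vertex of this polytope.
4. *Corrections.* After each sweep with $c_\sigma>0$, insert a correction of length $\gamma_\sigma=\sqrt{c_\sigma/\theta}$. In a cell of planned length $\ell$ and inserted length $\Gamma$, multiply all round lengths by $\rho=\ell/(\ell+\Gamma)$.
5. Run the plan and output the average model.

## IV. Theoretical Analysis

### A. Notation and Assumptions

**Assumption 1 (smoothness and strong convexity).** Each $F_i$ satisfies $\frac12I\preceq\nabla^2F_i\preceq5I$, so $L=5$. Its Hessian is $1$-Lipschitz in operator norm.

**Assumption 2 (bounded heterogeneity and initialization).** We have $\|\nabla F_i(w^\star)\|\le1$ for all $i$, and $\|w^0-w^\star\|\le1$.

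An *instance* is a problem of any dimension satisfying both assumptions. We fix these numerical values and do not study the dependence on the condition number. The letters $c,C$ and the symbols $O,\lesssim,\asymp$ refer to positive absolute constants.

A step of size $\eta$ maps distance $r$ from $w^\star$ to at most $(1-\eta/2)r+\eta$. All iterates thus stay within distance $2$ of $w^\star$, where the gradient bound of [1] holds with $G=11$. Define
$$\mathcal E_\beta=\min\Big\{\frac1R,\frac N{R^2}\Big\}+\frac1{RE}\Big(e^{-\beta A}+\frac1{\sqrt{REA}}\Big).$$

### B. Convergence Analysis

**Theorem 1.** For every $N$ and $A$ there is an instance of dimension $N+2A+2$ on which, for all $E\ge2$ and $R\ge A$, every realization of every $(R,A)$-schedule satisfies
$$\|\hat w-w^\star\|\ge c\,\mathcal E_C.$$

**Theorem 2.** FedSweep is an $(R,A)$-schedule. Under Assumptions 1 and 2,
$$\big(\mathbb E\|\hat w-w^\star\|^2\big)^{1/2}\le C\,\mathcal E_c.$$

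**Theorem 3.** Run FedSkip for $R$ rounds with any period $\Delta$, exact gradients, full participation, equal weights, independent uniform shuffles and a final average. Some preset step sizes obeying rule 2 give $\mathbb E\|\hat w-w^\star\|^2\le C/R^2$ on every instance. There is an instance on which all preset step sizes obeying rule 2 give $\mathbb E\|\hat w-w^\star\|^2\ge c/R^2$.

In this setting, the squared error $O(\Delta E/R)$ stated in [1] thus improves to $\Theta(R^{-2})$ by tuning the step sizes. Redesigning the schedule improves it to $\Theta(\min\{R^{-2},N^2R^{-4}\})$, and no further. Our proofs do not use the results of [1].

### C. Complexity Analysis

FedSweep makes one call per client per round and needs no client state. Its plan depends only on $N,E,R,A$. The theorems also give the number of aggregations that the best rate costs.

**Corollary 1.** Fix a sufficiently large absolute constant $C_0$. Let $A^\star$ be the least $A$ for which some $(R,A)$-schedule has root-mean-square error at most $C_0\min\{1/R,N/R^2\}$ on every instance. Then
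$$A^\star\asymp\log\Big(2+\frac R{NE}\Big)+\frac R{N^2E^3}.$$

*Proof.* For $R\le N$, Theorem 2 shows that $A=1$ suffices. For $R>N$, Theorems 1 and 2 reduce the requirement to
$$e^{-\Theta(A)}\lesssim NE/R,\qquad (REA)^{-1/2}\lesssim NE/R.$$
Both hold at $A=R$. Solving for $A\ge1$ gives the claim. ∎

## V. Conclusion

We determined the trade-off between rounds and aggregations for the schedules of Definition 1 under Assumptions 1 and 2. Routing alone leaves a worst-case error of order at least $1/(RE)$, and further accuracy must be paid for with aggregations. This gives a precise form to the observation in [1] that averaging remains necessary. Gradient noise, client-dependent step sizes, averaging across different rounds and the dependence on the condition number are not treated here.

## Appendix

### A. Additional notations

**The hard instance.** Write $w=(y,u,z)\in\mathbb R^N\times\mathbb R^{2A+1}\times\mathbb R$. Let $v_i=e_i-\frac1N\mathbf 1$, so that $\frac12\le\|v_i\|^2\le1$ and $\sum_iv_i=0$. For $0\le j\le2A$ put $\lambda_j=3+\frac j{2A}$. Let $\kappa$ be the unit vector with $\kappa_0=1/\sqrt2$ and $\kappa_j=1/\sqrt{4A}$ for $j\ge1$. Fix a smooth compactly supported $\psi$ with $\psi(t)=t$ on $[0,5]$. Set $w^0=(0,0,1)$ and
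$$F_i(w)=\tfrac12\|y\|^2+\tfrac12\sum_j\lambda_ju_j^2+\tfrac12z^2-\big(1-\varepsilon\langle\kappa,u\rangle\big)\langle v_i,y\rangle-\varepsilon z\,\psi(\|w\|^2).$$

The second and third derivatives of $z\psi(\|w\|^2)$ have operator norms bounded independently of the dimension. Assumption 1 therefore holds for a small absolute constant $\varepsilon>0$. Since $\nabla F_i(0)=(-v_i,0,0)$, we have $w^\star=0$, and Assumption 2 holds. All iterates have norm at most $2$, so $\psi(\|w\|^2)=\|w\|^2$ near them.

**The random path.** Fix a realization of a schedule and put $\delta=\|\hat w\|$. Pick a call of the last round according to the output weights. Given a call, pick a call of the preceding round according to the weights that formed its input, using a point mass at skips. In Sections B and D, $\mathbb E$ refers to this path.

By Jensen's inequality, a transition cannot increase the expectation of a convex function of the model. It preserves the expectation of an affine function. At a skip, the model on the path does not change.

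**Blocks.** A round of length at most $1$ is one *block*. Split each longer round into blocks of consecutive steps with lengths in $[\frac14,1]$, which is possible because steps are at most $\frac1{20}$. Every block has between $2$ and $E$ steps. Number the blocks chronologically, and define:

- $h_b$, the length of block $b$, and $t_b$, the total length of all later blocks;
- $w_b$ and $w_b'$, the model on the path at the start and end of the block;
- $v_b$, the vector $v_i$ of the block's client;
- $\eta_s$ and $w_s$, the size and starting point of step $s$.

Let $T=\sum_bh_b$. The intervals $[t_b,t_b+h_b]$ tile $[0,T]$, and at most $R+4t+1$ blocks have $t_b<t$. Finally, put
$$m_b=\|w_b\|+h_b,\quad M_b=h_b\,\mathbb Em_b^2,\quad \omega_b=\sum_{s\in b}\eta_s^2,\quad B_b=\mathbb E\sum_{s\in b}\eta_s\langle v_b,y_s\rangle.$$
All iterates of block $b$ lie within $11h_b$ of $w_b$, and so have norm $O(m_b)$.

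### B. Proof of Theorem 1

We use three lemmas, proved in Section D.

**Lemma 1 (the output records all movement).** We have
$$\delta\ge e^{-2T},\qquad \sum_be^{-2t_b}M_b\lesssim\delta,\qquad \sum_be^{-3t_b/2}h_b\,\mathbb Em_b\lesssim\sqrt\delta.$$

**Lemma 2 (the bias must cancel at every rate).** For $0\le j\le 2A$, $\big|\sum_be^{-\lambda_jt_b}B_b\big|\lesssim\delta/\kappa_j$.

**Lemma 3 (one block).** We have $h_b^2/E\le\omega_b\le\frac23h_b^2$. With $\nu=1-1/N$,
$$B_b=h_b\,\mathbb E\langle v_b,y_b\rangle+\tfrac\nu2(h_b^2-\omega_b)+O(M_b),\tag{2}$$
$$B_b=\tfrac12\mathbb E\big(\|y_b'\|^2-\|y_b\|^2\big)-\tfrac\nu2\omega_b+O(M_b).\tag{3}$$

If $T<1$, the theorem follows from $\delta\ge e^{-2}$. Assume $T\ge1$. Cauchy–Schwarz on the blocks with $t_b<1$ gives
$$\sum_be^{-3t_b}h_b^2\gtrsim1/R.\tag{4}$$

We also need to shift weights. If $|\varphi'(t)|\le Qe^{-3t}$ and $|\Phi(y)|\lesssim\|y\|^2$, Lemma 1 gives
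$$\sum_b\varphi(t_b)\,\mathbb E[\Phi(y_b')-\Phi(y_b)]=\sum_b\mathbb E\big[\varphi(t_b)\Phi(y_b')-\varphi(t_b+h_b)\Phi(y_b)\big]+O(Q\delta).\tag{5}$$
Here $t_b+h_b=t_{b-1}$, and the first block starts at $y=0$. We now bound $\delta$ by each term of $\mathcal E_C$.

**Step 1: the term $\min\{1/R,N/R^2\}$.** Write $x_-=\max\{-x,0\}$. For all real $x$ and $h>0$,
$$hx\ge2(x+h)_-^2-2x_-^2-h^2/8.\tag{6}$$
Indeed, $hx+2x_-^2-2(x+h)_-^2$ equals $hx$ for $x\ge0$, equals $2x^2-h|x|$ on $[-h,0]$, and equals $3h|x|-2h^2$ for $x\le-h$.

Let $V(y)=2\|y_-\|^2$, with the negative part taken coordinatewise. This function is convex, and $\|\nabla V(y)\|\le4\|y\|$. If block $b$ runs on client $i$, then $\|v_i-e_i\|=N^{-1/2}$ and $y_b'=y_b+h_bv_i+O(h_bm_b)$. Hence
$$V(y_b')=V(y_b+h_be_i)+O\big(h_bm_b/\sqrt N+h_bm_b^2\big),\qquad \langle v_i,y_b\rangle=\langle e_i,y_b\rangle+O\big(m_b/\sqrt N\big).$$
Also $\frac\nu2(h_b^2-\omega_b)\ge h_b^2/6-h_bm_b/\sqrt N$. Applying (6) with $x=\langle e_i,y_b\rangle$ in (2) yields
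$$B_b\ge\mathbb E[V(y_b')-V(y_b)]+\frac{h_b^2}{24}-C\Big(\frac{h_b\,\mathbb Em_b}{\sqrt N}+M_b\Big).$$

Sum this with weights $e^{-3t_b}$. For $\Phi=V$, the sum on the right of (5) is nonnegative, because $V\ge0$ and $\mathbb EV(y_b)\le\mathbb EV(y_{b-1}')$. Lemma 1, Lemma 2 with $j=0$, and (4) give
$$1/R\lesssim\delta+\sqrt{\delta/N}.$$
Thus $\delta\gtrsim\min\{1/R,N/R^2\}$.

**Step 2: the term $(RE)^{-3/2}A^{-1/2}$.** Put $Y_b=e^{-3(t_b+h_b)/2}\|y_b\|$ and $Y_b'=e^{-3t_b/2}\|y_b'\|$. Lemma 2 with $j=0$, together with (3)–(5) and $\omega_b\ge h_b^2/E$, gives
$$\frac c{RE}\le C\delta+\mathbb E\sum_b\big(Y_b'^2-Y_b^2\big).$$

The aggregations cut the blocks into at most $A$ *segments*. Inside a segment, $Y_{b+1}=Y_b'$ on every path. Let $Y$ and $Y'$ be the first and last values in a segment. Superadditivity of $x^{3/2}$ gives
$$(Y'^2-Y^2)_+^{3/2}\le(Y'^3-Y^3)_+\le\sum_{b\in\text{segment}}|Y_b'^3-Y_b^3|\lesssim\sum_{b\in\text{segment}}e^{-2t_b}h_bm_b^2.$$
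The last inequality uses $Y_b,Y_b'\lesssim e^{-3t_b/2}m_b$ and $|Y_b'-Y_b|\lesssim e^{-3t_b/2}h_b$.

Hölder's inequality over the segments, Jensen's inequality and Lemma 1 now give
$$\frac1{RE}\lesssim\delta+A^{1/3}\delta^{2/3}.$$
Thus $\delta\gtrsim(RE)^{-3/2}A^{-1/2}$.

**Step 3: the term $e^{-CA}/(RE)$.** If $T<A+1$, then $\delta\ge e^{-4A}$. Assume $T\ge A+1$. Let $\tau_1,\dots,\tau_A$ list the values of $t_b$ at the last blocks of the segments, with repetitions if necessary. Define
$$\varphi(t)=e^{-3t}\prod_{l=1}^A\big(e^{-t/(2A)}-e^{-\tau_l/(2A)}\big)^2=\sum_{j=0}^{2A}\beta_je^{-\lambda_jt}.$$
Then $\varphi\ge0$ and $\sum_j|\beta_j|\le4^A$. In particular, $\varphi(t)$ and $|\varphi'(t)|$ are at most $4^{A+1}e^{-3t}$.

Lemma 2 gives $|\sum_b\varphi(t_b)B_b|\lesssim4^A\sqrt A\,\delta$. For $\Phi=\|\cdot\|^2$, the sum on the right of (5) is exactly zero: it telescopes within segments, and $\varphi$ vanishes at every aggregation. By (3),
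$$\sum_b\varphi(t_b)h_b^2\lesssim E\,4^A\sqrt A\,\delta.$$

Let $I_b=\int_{t_b}^{t_b+h_b}\varphi$. Since $h_b^3\le M_b$, replacing $\varphi(t_b)h_b$ by $I_b$ changes this sum by $O(4^A\delta)$. At most $R+4A+5\le10R$ blocks have $t_b<A+1$. Two applications of Cauchy–Schwarz give
$$\Big(\int_0^{A+1}\sqrt\varphi\Big)^2\le10R\sum_bh_bI_b\lesssim RE\,4^A\sqrt A\,\delta.\tag{7}$$

To bound the left side, let $P(t)=\prod_l\big(t-\min\{\tau_l,A+1\}\big)$. On $[0,A+1]$, the mean value theorem gives
$$\sqrt{\varphi(t)}\ge e^{-3A}(2eA)^{-A}|P(t)|.$$
The $A$-th finite difference of the monic polynomial $P$ equals $A!$, so $A!\le2^A\sum_{j=0}^A|P(t+j)|$. Integrating over $t\in[0,1]$ gives
$$\int_0^{A+1}|P|\ge A!/2^A\ge\big(A/(2e)\big)^A.$$
The left side of (7) is therefore at least $e^{-CA}$. After enlarging $C$, we get $\delta\ge e^{-CA}/(RE)$.

Averaging the three bounds proves the theorem. ∎

### C. Proofs of Theorems 2 and 3

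Translate so that $w^\star=0$. Put $D_i=H_i-H$, and let $\bar x$ be the mean of the $N$ current models. We write $O_2(a)$ for a random vector of $L^2$ norm $O(a)$.

**Admissibility of FedSweep.** There are at most $\sum_{k<n}(1+n2^{-k})\le3n$ cells. The polytope (1) is bounded and contains the point $c_\sigma=d_\sigma$. It is defined by at most $4n$ equations, so a vertex has at most $4n$ nonzero entries. Hence there are at most $8n+1\le A$ aggregations. The number of rounds is at most $\sum_k2R_k\le8N2^{J+1}\le R$.

A cell of stage $k$ has length $\ell=10/n_k$ and total weight $d=h_k\ell/(2E)$. Suppose it has $j$ corrections, so that $j\le\ell/(2Nh_k)$. Then
$$\sum_{\sigma\in\text{cell}}\gamma_\sigma^2=\frac d\theta\le h_k\ell,\qquad \Gamma\le\sqrt{jd/\theta}\le\ell.\tag{8}$$
Thus $\rho\in[\frac12,1]$. Since $h_k\le10^{-3}$, all rounds have length at most $\frac1{10}$, and all steps are at most $\frac1{20}$. Every stage has total length $10$, and $\|e^{-10H}\|\le e^{-5}\le2^{-7}$.

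Put $a_k=h_k\sqrt{R_k}$ for a shuffle stage and $a_k=h_k\sqrt N$ for a sweep stage. Then
$$a_{k+1}\le2a_k,\qquad a_K\gtrsim1,\qquad 2^{-K}\lesssim1/R.$$
These facts and the lemmas below also hold if all stages are shuffle stages, with averaging at arbitrary preset rounds. The lemmas are proved in Section E.

**Lemma 4 (one round).** Let $\mathcal T_{i,h}$ be the map given by $E$ equal steps of total length $h\le\frac1{10}$ on client $i$. It is $e^{-h/2}$-Lipschitz. For $\|x\|\le10$,
$$\mathcal T_{i,h}(x)=(I-hH_i)x-hg_i+\theta h^2H_ig_i+O\big(h(\|x\|+h)^2\big).$$

Call a function on $[N]^m$ *centered* if its sum over any one argument is zero.

**Lemma 5 (moments of a sweep).** Let $(i_1,\dots,i_{2N})$ be a uniform permutation of $[N]$ followed by its reverse. For each $r\in[2N]^m$, let $G_r$ be a deterministic centered function with values of norm at most $1$ in a Euclidean space. Then
$$\Big\|\sum_rG_r(i_{r_1},\dots,i_{r_m})\Big\|_{L^2}\le\big(Cm^{3/2}\sqrt N\big)^m.$$

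**Lemma 6 (size of the models).** Every model sent in stage $k$ has $L^4$ norm $O(a_k)$.

**Lemma 7 (the mean model).** In stage $k$:

- (a) an entire shuffle stage maps $\bar x$ to $e^{-10H}\bar x+O_2(a_k^2)$;
- (b) a correction of length $\gamma$ maps $\bar x$ to $e^{-\gamma H}\bar x+\theta\gamma^2\xi+O_2(\gamma a_k^2+\gamma^3)$;
- (c) a sweep with round length $h$ maps $\bar x$ to $e^{-2NhH}\bar x-\frac{Nh^2}E\xi+O_2(Nh\,a_k^2)$.

**Proof of Theorem 2.** Set $c_\sigma=\gamma_\sigma=0$ and $\rho=1$ for sweeps outside cells. Let $t_\sigma'$ and $t_\sigma''$ be the actual lengths remaining after sweep $\sigma$ and after its correction. An error made in stage $k$ is damped by a factor at most $2^{-7k}$. Since $\sum_k2^{-7k}a_k^2+2^{-7K}\lesssim a_0^2$, unrolling Lemma 7 gives
$$\hat w=\sum_\sigma\rho^2\big(c_\sigma e^{-t_\sigma''H}-d_\sigma e^{-t_\sigma'H}\big)\xi+O_2\Big(a_0^2+\sum_k2^{-7k}\sum_{\sigma\in\text{stage }k}\gamma_\sigma^3\Big),\tag{9}$$
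where $\rho$ is the factor of the cell containing $\sigma$. Here $a_0^2\asymp\min\{1/R,N/R^2\}$.

If $J<0$, there are no sweeps and we are done. Otherwise the weights $d_\sigma$ of stage $k$ sum to $5h_k/E\lesssim2^k/(RE)$. If $A<9$, the first sum in (9) is thus $O(1/(RE))$, which suffices. In the remaining case, the stages $k\ge n$ contribute $O(2^{-6n}/(RE))$ to that sum.

Consider a cell of stage $k$. On its time interval, $t\mapsto e^{-tH}$ is $O(2^{-7k})$-Lipschitz. Each of the following quantities is $O(2^{-7k}d\,\Gamma)$.

- The cost of replacing $t_\sigma'$ and $t_\sigma''$ by $t_\sigma$. A planned remainder $t\le\ell$ within the cell becomes $\rho(t+\gamma)$ for some $\gamma\in[0,\Gamma]$, a shift of at most $\Gamma$.
- The cost of then replacing $\rho^2$ by $1$. We have $1-\rho^2\le2\Gamma/\ell$, while (1) gives $\sum_{\text{cell}}(c_\sigma-d_\sigma)e^{-t_\sigma H}=O(2^{-7k}d\ell)$.
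- The term $2^{-7k}\sum_{\text{cell}}\gamma_\sigma^3$, by (8).

By (8) and Cauchy–Schwarz, the sum of $d\,\Gamma$ over the cells of stage $k$ is at most
$$Cd^{3/2}\sqrt{n\,n_k}\lesssim(h_k/E)^{3/2}\,\frac{\sqrt n}{n_k}\lesssim2^{5k/2}(RE)^{-3/2}n^{-1/2}.$$
All these costs therefore total $O((RE)^{-3/2}n^{-1/2})$.

It remains to bound $\sum(c_\sigma-d_\sigma)e^{-\lambda t_\sigma}$ over the sweeps in cells, for each eigenvalue $\lambda\in[\frac12,5]$ of $H$. Expand
$$e^{-\lambda t}=e^{-5t}\sum_{j\ge0}\frac{((5-\lambda)t)^j}{j!}.$$
The terms with $j<n$ cancel by (1). Since $5-\lambda\le\frac{18}{19}\cdot\frac{19}4$, the remaining terms sum to at most $(18/19)^ne^{-t/4}$. As $t_\sigma\ge10k$ in stage $k$, the total is $O((18/19)^n/(RE))$. We have shown
$$\|\hat w\|_{L^2}\lesssim a_0^2+\frac1{RE}\Big(e^{-cn}+\frac1{\sqrt{REn}}\Big).$$
Either $n\ge A/18$, which gives the theorem, or $n=2^J\asymp R/N$. In the second case the last two terms are $O(N/R^2)=O(a_0^2)$. ∎

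**Proof of Theorem 3.** For the upper bound we may assume $R\ge2\cdot10^5$. Use the round lengths $h_k$ and treat every stage as a shuffle stage. Place any unused rounds first, with arbitrary admissible steps, which keeps all models within distance $2$. Lemma 7(a) gives $\|\hat w\|_{L^2}\lesssim a_0^2\asymp1/R$.

For the lower bound, take the hard instance with $A=R$. In each round the path is uniform over the $N$ calls. If a block is a whole round, then $\mathbb E\langle v_b,y_b\rangle$ has mean zero over the shuffles, because $\sum_iv_i=0$. Every other block has $h_b\ge\frac14$, so $h_b\mathbb E\langle v_b,y_b\rangle=O(M_b)$.

Sum (2) with weights $e^{-3t_b}$ and average over the shuffles. Since $\frac\nu2(h_b^2-\omega_b)\ge h_b^2/12$, Lemmas 1 and 2 and (4) show that the mean of $\delta$ is at least $c/R$. The case $T<1$ is again covered by Lemma 1. Jensen's inequality completes the proof. ∎

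### D. Proofs of Lemmas 1–3

For $s\in b$, let $p_s$ be the sum of the earlier step sizes in the block. Put $\tilde v=(v_b,0,0)$ and $S=\sum_{s\in b}\eta_s\|w_s\|$. Since the gradient is $5$-Lipschitz,
$$\|w_s-w_b-p_s\tilde v\|\le5S,\qquad\|w_b'-w_b-h_b\tilde v\|\le5S,\qquad S\lesssim h_bm_b.\tag{10}$$

**Proof of Lemma 1.** Let $S'=\sum_{s\in b}\eta_s\|w_b+p_s\tilde v\|$. By (10), $S'\le6S$. If the block has $E'\ge2$ steps, each is at least $h_b/(2E')$. The triangle inequality gives
$$2h_bS'\ge\|\tilde v\|\sum_{s,s'\in b}\eta_s\eta_{s'}|p_s-p_{s'}|\ge\|\tilde v\|\Big(\frac{h_b}{2E'}\Big)^3\frac{E'^3-E'}3\gtrsim h_b^3.$$
Also $h_b\|w_b\|\le S'+h_b^2$. Hence $h_bm_b\lesssim S$, and Cauchy–Schwarz gives
$$h_bm_b^2\lesssim\sum_{s\in b}\eta_s\|w_s\|^2.$$

A step maps $z$ to $(1-\eta)z+\eta\varepsilon(\|w\|^2+2z^2)$, and transitions preserve $\mathbb Ez$. Let $q_s(\lambda)=\prod_{s'>s}(1-\lambda\eta_{s'})$, the product running over all later steps of the run. Then
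$$\delta\ge\hat z\ge\prod_s(1-\eta_s)+\varepsilon\sum_sq_s(1)\,\eta_s\,\mathbb E\|w_s\|^2.\tag{11}$$
Since $1-\eta\ge e^{-2\eta}$ and $h_b\le1$, the first two claims follow. The third follows from the second by Cauchy–Schwarz, because $\sum_be^{-t_b}h_b\lesssim1$. ∎

**Proof of Lemma 2.** A step maps $u_j$ to
$$(1-\lambda_j\eta)u_j-\eta\varepsilon\kappa_j\langle v_b,y\rangle+2\eta\varepsilon zu_j.$$
By (11), the last term contributes at most $\delta$ in absolute value to $\hat u_j$. Since $|\hat u_j|\le\delta$,
$$\Big|\sum_b\sum_{s\in b}q_s(\lambda_j)\,\eta_s\,\mathbb E\langle v_b,y_s\rangle\Big|\lesssim\delta/\kappa_j.$$

For $0\le x\le\frac15$ we have $e^{-x-x^2}\le1-x\le e^{-x}$. For $s\in b$ this gives
$$|q_s(\lambda_j)-e^{-\lambda_jt_b}|\lesssim e^{-3t_b}\Big(h_b+\sum_{b'>b}h_{b'}^2\Big).$$
Now use $h_b\le m_b$, and $t_{b'}\le t_b$ for $b'>b$. Replacing $q_s(\lambda_j)$ by $e^{-\lambda_jt_b}$ costs at most a constant times
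$$\sum_be^{-3t_b}M_b+\Big(\sum_be^{-3t_b/2}h_b\,\mathbb Em_b\Big)^2,$$
which is $O(\delta)$ by Lemma 1. ∎

**Proof of Lemma 3.** The lower bound on $\omega_b$ is Cauchy–Schwarz. The upper bound holds because no step exceeds $\frac23h_b$. Equation (2) follows from (10) and $\sum_{s\in b}\eta_sp_s=(h_b^2-\omega_b)/2$. By (10) we also have
$$\tfrac12\big(\|y_b'\|^2-\|y_b\|^2\big)=h_b\langle v_b,y_b\rangle+\tfrac\nu2h_b^2+O(h_bm_b^2),$$
which turns (2) into (3). ∎

### E. Proofs of Lemmas 4–7

**Proof of Lemma 4.** Each step, of size $\eta=h/E$, is $(1-\eta/2)$-Lipschitz. After $s$ steps the iterate is $x-s\eta g_i+O(h(\|x\|+h))$. As the Hessian is Lipschitz, the gradient there is
$$g_i+H_ix-s\eta H_ig_i+O\big((\|x\|+h)^2\big).$$
Multiply by $-\eta$ and sum over $0\le s<E$. ∎

**Proof of Lemma 5.** Expanding the squared norm produces terms $\mathbb Ef(\pi(p_1),\dots,\pi(p_{2m}))$, where $f$ is real and centered and $|f|\le1$. Each $p\in[N]^{2m}$ occurs $4^m$ times. We claim that if $p$ has $t$ distinct entries, such a term has absolute value at most $(4m/N)^{(t-m)_+}$.

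The claim is trivial if $t\le m$ or $N\le4m$. Otherwise some entry of $p$ occurs exactly once. Condition on $\pi$ at the other $t-1$ distinct entries. Since $f$ is centered, the conditional mean is $-1/(N-t+1)$ times the sum of the $t-1$ values obtained by replacing this entry with one of the others. As $(t-1)/(N-t+1)\le4m/N$, the claim follows by induction on $t$.

At most $N^t(2m)^{2m}/t!$ tuples have $t$ distinct entries. The expected squared norm is therefore at most $e\,4^m(2m)^{2m}(4mN)^m$. ∎

**Proof of Lemma 6.** For each model $x$, let $s=-\sum hg_i$, summed over its shuffle or sweep rounds since the start of the stage or the latest averaging, whichever is later. Then $\|s\|\le10$, and these vectors sum to zero over the $N$ models.

We have $\|s\|_{L^4}\lesssim a_k$. In a shuffle stage, $s$ is a sum of at most $R_k$ independent mean-zero vectors of norm at most $h_k$. In a sweep stage, completed sweeps contribute zero. For the current sweep, apply Lemma 5 with $m=2$ to $s\otimes s$, whose norm is $\|s\|^2$.

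We track $x-s$ through the three kinds of update.

- In a shuffle or sweep round, compare $\mathcal T_{i,h}(x)$ with $\mathcal T_{i,h}(s)$. By Lemma 4, the new value of $\|x-s\|$ is at most $e^{-h/2}\|x-s\|+Ch(\|s\|+h)$.
- Averaging replaces each $x-s$ by the mean of these vectors.
- A correction maps the common model $x$ to one of norm at most $e^{-\gamma/2}\|x\|+C\gamma^2$, because $\frac1N\sum_i\mathcal T_{i,\gamma}(0)=O(\gamma^2)$. By (8), $\sum\gamma^2\le10h_k$ over the stage.

Let $X_k$ be the largest $L^4$ norm of a model at the start of stage $k$. All models sent during the stage have $L^4$ norm at most $X_k+Ca_k$, and
$$X_{k-1}\le2^{-7}X_k+Ca_k.$$
Since $X_K\le2\lesssim a_K$ and $a_k\le2a_{k-1}$, induction gives $X_k\lesssim a_k$. ∎

**Proof of Lemma 7.** Write $a=a_k$. By Lemma 6, the remainder in Lemma 4 is $O_2(ha^2)$ in every shuffle or sweep round.

(a) Here $a^2=10h$. One round maps $\bar x$ to
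$$(I-hH)\bar x-\frac hN\sum_lD_{\pi(l)}x_l+O_2(ha^2),$$
and averaging does not change $\bar x$. The middle terms are martingale differences of size $O_2(ha)$. After multiplication by deterministic contractions, they sum to $O_2(ha\sqrt{R_k})=O_2(a^2)$. Finally, $(I-hH)^{R_k}=e^{-10H}+O(h)$.

(b) Average Lemma 4 over $i$. Then use $I-\gamma H=e^{-\gamma H}+O(\gamma^2)$ and Lemma 6.

(c) Here $Nh\le5$ and $a\asymp h\sqrt N$, so $a^3\lesssim Nh\,a^2$. Put $U=I-hH$. Up to $O_2(Nh\,a^2)$, a model that starts at $x$ and visits $i_1,\dots,i_{2N}$ ends at
$$\prod_r(U-hD_{i_r})\,x+\sum_r\prod_{r'>r}(U-hD_{i_{r'}})\big(-hg_{i_r}+\theta h^2H_{i_r}g_{i_r}\big),$$
with later factors on the left. Its route is independent of $x$ and has the law in Lemma 5. Every product is $I+O(Nh)$, so the terms containing $\theta$ sum to $2N\theta h^2\xi+O(Nh\,a^2)$.

Expand the other terms. Group those containing $x$, and separately those containing $g$, by their *degree* $m$, the number of factors $D$ or $g$. Condition on $x$, and omit the factor $\|x\|$ where present. Since $\sum_iD_i=0$ and $\sum_ig_i=0$, Lemma 5 bounds the $L^2$ norm of a group by $(Cm^{3/2}a)^m$. The triangle inequality also bounds it by $\binom{2N}m(5h)^m\le(C/m)^m$.

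For $m_0\in\{2,3\}$ and $m\ge m_0$, the geometric mean of these bounds with weights $m_0/m$ and $1-m_0/m$ is
$$(Cm^{3/2}a)^{m_0}(C/m)^{m-m_0}.$$
Its sum over $m\ge m_0$ is $O(a^{m_0})$. Thus the $x$-terms of degree at least $2$ and the $g$-terms of degree at least $3$ total $O_2(a^3)$. Four groups remain.

- The $x$-term of degree $0$ is $U^{2N}x=e^{-2NhH}x+O_2(a^3)$.
- The $x$-term of degree $1$ is $-h\sum_rU^{2N-r}D_{i_r}U^{r-1}x$. It vanishes if $U$ is replaced by $I$. The differences $U^{2N-r}D_iU^{r-1}x-D_ix$ are centered in $i$ and have norm $O(Nh\|x\|)$. By Lemma 5, the term is $O_2(Nh\,a^2)$.
- The $g$-term of degree $1$ is $-h\sum_rU^{2N-r}g_{i_r}$. Its mean over the models is zero, because each round uses every client once.
- The $g$-term of degree $2$ is $h^2\sum_{r>r'}U^{2N-r}D_{i_r}U^{r-r'-1}g_{i_{r'}}$. Replacing $U$ by $I$ costs $O_2(Nh\,a^2)$, again by Lemma 5.

Since the route is a palindrome, what remains of the last term is
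$$h^2\sum_{r>r'}D_{i_r}g_{i_{r'}}=\frac{h^2}2\sum_{r\ne r'}D_{i_r}g_{i_{r'}}=-\frac{h^2}2\sum_rD_{i_r}g_{i_r}=-Nh^2\xi.$$
Adding $2N\theta h^2\xi$ gives $-\frac{Nh^2}E\xi$. Averaging over the models proves (c). ∎
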